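# The exact worst-case error exponent for two Gaussian mixture classes in randomly projected data spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Durrant and Kabán bounded the error of Fisher's Linear Discriminant after random projection from $d$ to $k$ dimensions. They conjectured that other generative classifiers admit guarantees depending only on $k$ and the number of 'important distances'. We determine how far such guarantees can be improved when each class is a known mixture of Gaussians. We assume that means in opposite classes are at least $c\sqrt d$ apart, with $c$ fixed, and that the covariances are bounded and have a common trace within each class. For $k\to\infty$ and $d/k\to\infty$ we find the exact worst-case exponent of the Bayes error, as a function of the sizes of the two mixtures. Gaussian projection attains it, and an example shows that no non-adaptive linear projection improves it. With identity covariances, the threshold for vanishing error is $k=2\log m/\log(1+c^2/2)$, where $m$ counts the components of the *smaller* mixture. The other class may have any number of components. For small $c$, the number of important distances instead marks a phase transition, at which the exponent falls from order $c^2$ to order at most $c^4$.

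## 1. Introduction

Random projection reduces the cost of classifying high dimensional data, and it can be chosen before any data are seen. Durrant and Kabán [1] showed that its effect on Fisher's Linear Discriminant (FLD) can be bounded without preserving all distances in the training set. For two classes with identity covariance and means $c\sqrt d$ apart, their bound on the average error is $(1+c^2/4)^{-k/2}$. They conjectured that guarantees governed by the number of important distances extend to other generative classifiers. They also left open the case of classes that are not sub-Gaussian or not approximately linearly separable.

Here we study classes that are mixtures of $m_0$ and $m_1$ Gaussians. Such classes need not be linearly separable. We take the important distances to be the $m_0m_1$ distances between means in opposite classes, and assume nothing about distances within a class. We find the best possible error exponent for this problem. Whether it is positive depends, for identity covariances, only on $\min(m_0,m_1)$. Indeed, a classifier built from the smaller class alone can have exponentially small error against every admissible second class.

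Earlier bounds for several classes with one mean each use pairwise comparisons [2, 3]. Reboredo et al. [4] study compressive classification of Gaussians in a low-noise regime. Jalal et al. [5] treat recovery under arbitrary priors, up to constant factors, which gives classification when the separation is a large enough constant. The closest precedent we know for our threshold is due to Reeves, Xu and Zadik [6]. They find the sharp threshold for distinguishing one particular mixture, over sparse binary vectors, from a Gaussian of matching variance at high signal-to-noise ratio. Our result concerns the worst case over all separated pairs of mixtures, holds at every separation, and gives the whole exponent.

Several ideas in the proof are borrowed. Accounting for information one row at a time follows Reeves and Pfister [7]. The approximate normality of projected point clouds goes back to Sudakov and to Diaconis and Freedman [8]; see also [9]. Revealing a few bits to remove correlations is the 'pinning' idea of [10, 11]. Our tilting parameters extend Gallager's [12]. The analysis of our example is a random coding calculation, related to those for detection in [13] and for output approximation in [14].

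### 1.1. The classification problem

Fix $c,\sigma_0,\sigma_1>0$ and $\Lambda\geqslant\max(\sigma_0^2,\sigma_1^2)$. Let $m_0,m_1\in\mathbb N\cup\{\infty\}$. A distribution $\mathcal D$ on $\mathbb R^d\times\{0,1\}$ is *admissible* if class $y$ is a finite mixture of at most $m_y$ non-degenerate Gaussians $\mathcal N(\mu_{yi},\Sigma_{yi})$, where
$$\operatorname{Tr}\Sigma_{yi}=\sigma_y^2d,\qquad \lambda_{\max}(\Sigma_{yi})\leqslant\Lambda,\qquad \|\mu_{0i}-\mu_{1j}\|^2\geqslant c^2d\quad\text{for all }y,i,j.$$
The class priors and mixture weights are arbitrary. Setting $m_y=\infty$ places no limit on the number of components.

For a $k\times d$ matrix $R$, let $\operatorname{err}(\mathcal D,R)$ be the Bayes error of predicting the label from $R\mathbf x$. This is the error of the generative classifier with its true parameters. A lower bound on it applies to every learning algorithm, whatever the amount of training data.

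### 1.2. Two standard bounds

Take identity covariances and write $\rho_y=(\log m_y)/k$. Two familiar arguments give guarantees.

The first sums the bound of [1] over pairs of components, weighted by the square roots of their weights. This gives the exponent
$$\tfrac12\log(1+c^2/4)-\tfrac12(\rho_0+\rho_1),\tag{1.1}$$
which says nothing once either mixture is large.

The second thresholds the distance to the nearest projected mean of class 0, as in nearest-neighbour-preserving embeddings [15]. A $\chi^2$ tail bound and a union bound give vanishing error, for any $m_1$, when
$$\rho_0<\tfrac12\left[\log(1+c^2)-\frac{c^2}{1+c^2}\right]=\frac{c^4}{4}+O(c^6).\tag{1.2}$$

We will show that the right-hand side of (1.2) can be replaced by $\frac12\log(1+c^2/2)=c^2/4+O(c^4)$, and by nothing larger. For small $c$ this reduces the required dimension by a factor of about $1/c^2$.

### 1.3. Random projection

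Unless stated otherwise, $R$ has i.i.d. $\mathcal N(0,1/d)$ entries. When $d\gg k$ the projected covariances are nearly spherical, which leads to the following reduced model.

Call two finitely supported probability measures $\omega_0,\omega_1$ on $\mathbb R^d$ *$c$-separated* if their supports are at distance at least $c$. A *row* is a pair $z=(g,t)\in\mathbb R^d\times\mathbb R$, with reference measure $\nu=\mathcal N(0,I_d)\otimes\text{Lebesgue}$. Let $\varphi_y$ be the density of $\mathcal N(0,\sigma_y^2)$, and put
$$L_y(z|x)=\varphi_y(t-\langle g,x\rangle),\qquad p_y(z_1,\dots,z_k)=\sum_x\omega_y(x)\prod_{l=1}^kL_y(z_l|x),$$
$$\Omega_k(\omega_0,\omega_1)=\int\min(p_0,p_1)\,d\nu^k.$$

**Lemma 1.1.** *For $\epsilon\in(0,1)$ there is $\kappa=\kappa(\epsilon,\sigma_0,\sigma_1,\Lambda)>0$ with the following property. For each admissible $\mathcal D$ there are $c/\sqrt{1+\epsilon}$-separated measures $\omega_y$, with at most $m_y$ atoms, such that*
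$$\mathbb E_R\operatorname{err}(\mathcal D,R)\leqslant\left(\frac{1+\epsilon}{1-\epsilon}\right)^{k/2}\Omega_k(\omega_0,\omega_1)+4\cdot9^ke^{-\kappa d}.$$

*Proof.* The Bayes error is at most the integral of the minimum of the two projected class densities. Call a component good if all eigenvalues of $R\Sigma_{yi}R^T$ lie in $[(1-\epsilon)\sigma_y^2,(1+\epsilon)\sigma_y^2]$. By lemma A.1, the remaining components of each class have expected total weight at most $2\cdot9^ke^{-\kappa d}$.

The projected density of a good component is at most $((1+\epsilon)/(1-\epsilon))^{k/2}$ times that of $\mathcal N(R\mu_{yi},(1+\epsilon)\sigma_y^2I_k)$. Rescaling by $\sqrt{1+\epsilon}$ gives the reduced model, with atoms $\mu_{yi}/\sqrt{(1+\epsilon)d}$. □

Table 1: Notation

| Meaning | Symbol |
|---|---|
| Data and projected dimensions | $d$, $k$ |
| Separation between classes | $c$ |
| Average component variance in class $y$ | $\sigma_y^2$ |
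| Limit on the number of components, and its rate | $m_y$, $\rho_y$ |
| Tilting parameters | $\lambda_y,\theta_y,a_y,s_y$ |
| Variances of two clouds of means and of their offset | $u=(u_0,u_1,w)$ |
| Worst-case error exponent | $\mathcal E$ |

## 2. Results

Fix rates $\rho_0,\rho_1\in[0,\infty]$. Let $\Theta$ be the compact convex set of $(\lambda,\theta)=(\lambda_0,\lambda_1,\theta_0,\theta_1)$ satisfying
$$\lambda_y\geqslant0,\qquad\lambda_0+\lambda_1=1,\qquad0\leqslant\theta_y\leqslant1-\lambda_y.$$
If $\rho_y=\infty$ we also require $\theta_y=0$, and read $\theta_y\rho_y$ as zero. Put $a_y=\lambda_y+\theta_y$ and $s_y=\lambda_y/a_y$, with $0/0=0$.

Let $U_c=\{(u_0,u_1,w)\in[0,\infty)^3:u_0+u_1+w\geqslant c^2\}$. Writing $A_y=\sigma_y^2+s_yu_y$, define
$$\Gamma(\lambda,\theta;u)=\frac12\log\frac{\lambda_0A_1+\lambda_1A_0+\lambda_0\lambda_1w}{A_0^{\lambda_1}A_1^{\lambda_0}}+\frac12\sum_{y=0}^1\theta_y\log\frac{A_y}{\sigma_y^2},\tag{2.1}$$
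$$\mathcal E(\rho_0,\rho_1)=\sup_{(\lambda,\theta)\in\Theta}\ \inf_{u\in U_c}\ \big[\Gamma(\lambda,\theta;u)-\theta_0\rho_0-\theta_1\rho_1\big].\tag{2.2}$$

**Theorem 2.1.** *Fix $c,\sigma_0,\sigma_1,\Lambda$. Let $k\to\infty$ with $d/k\to\infty$ and $(\log m_y)/k\to\rho_y\in[0,\infty]$. The suprema below are over admissible $\mathcal D$.*

*(i) For Gaussian $R$,*
$$\sup_{\mathcal D}\mathbb E_R\operatorname{err}(\mathcal D,R)\leqslant\exp\big(-k\,\mathcal E(\rho_0,\rho_1)+o(k)\big).$$

*(ii) For every distribution of $k\times d$ matrices $R$ that does not depend on $\mathcal D$,*
$$\sup_{\mathcal D}\mathbb E_R\operatorname{err}(\mathcal D,R)\geqslant\exp\big(-k\,\mathcal E(\rho_0,\rho_1)-o(k)\big).$$

#### 2.0.1. Remark

The vector $u$ describes the hardest problem. The means of class $y$ form a spherical Gaussian cloud with variance $u_y$ per coordinate, and the centres of the clouds differ by a Gaussian vector with variance $w$ per coordinate. The theorem says that no other arrangement, however clustered or interlaced, has a smaller exponent.

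### 2.1. Structure of paper

We first analyse two Gaussian clouds and obtain a second formula for $\mathcal E$. We then show that, for one row of the projection, mixtures with nearly constant pairwise distances are no harder than such clouds. To prove part (i), we reveal a bounded expected number of bits so that almost every row has this property. Part (ii) follows by sampling the means from the clouds. Finally we compare the result with [1] and derive the threshold and the phase transition.

### 2.2. The exponent of two Gaussian clouds

Fix $u$, and let $B\sim\mathcal N(0,w)$ and $X_y\sim\mathcal N(0,u_y)$ be independent. Let $P_y$ be the law of $(B,X_y,T)$, where $T$ is $yB+X_y$ plus independent $\mathcal N(0,\sigma_y^2)$ noise. Set
$$h_y(b,t)=\mathbb E\big[\varphi_y(t-yb-X_y)^{s_y}\big].$$
For an arbitrary law $V$ of $(B,T,X_0,X_1)$, define
$$D_y=\mathrm{KL}(V_{B,X_y,T}\,\|\,P_y),\qquad J_y=\mathrm{KL}\big(V_{B,T,X_y}\,\|\,V_{B,T}\otimes\mathcal N(0,u_y)\big).$$
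These four quantities are convex in $V$, by joint convexity of KL. Let $\mathcal V(u)$ be the convex set of laws for which all four are finite.

For $V\in\mathcal V(u)$, let $v$ be the density of $(B,T)$ with respect to $\mathcal N(0,w)\otimes\text{Lebesgue}$. Let $r_y$ be the conditional density of $X_y$ given $(B,T)$, with respect to $\mathcal N(0,u_y)$. With $\ell_y=\varphi_y(T-yB-X_y)$, we have
$$D_y=\mathbb E_V\log(vr_y/\ell_y),\qquad J_y=\mathbb E_V\log r_y.\tag{2.3}$$

**Lemma 2.2.**

*(a) $\mathbb E_B\int h_0(B,t)^{a_0}h_1(B,t)^{a_1}dt=e^{-\Gamma(\lambda,\theta;u)}$, and $\Gamma\geqslant0$.*

*(b) $\Gamma$ is quasi-convex in $u$. Multiplying $u$ by $\beta\geqslant1$ changes $\Gamma$ by at most $\frac12\log\beta$.*

*(c) The exponent satisfies*
$$\mathcal E=\inf_{u\in U_c}\ \inf_{V\in\mathcal V(u)}\ \max_{y}\big[D_y+(J_{1-y}-\rho_{1-y})_+\big].\tag{2.4}$$
*The infimum is unchanged if we require $u_0+u_1+w>c^2$.*

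*Proof.* Let $n(t;\mu,A)$ be the density of $\mathcal N(\mu,A)$. Gaussian integration gives
$$h_y(b,t)^{a_y}=(A_y/\sigma_y^2)^{-\theta_y/2}\,n(t;yb,A_y)^{\lambda_y}.$$
With $S=\lambda_0A_1+\lambda_1A_0$, it also gives
$$\int n(t;0,A_0)^{\lambda_0}n(t;b,A_1)^{\lambda_1}dt=\left(\frac{A_0^{\lambda_1}A_1^{\lambda_0}}{S}\right)^{1/2}e^{-\lambda_0\lambda_1b^2/(2S)}.$$
The last factor has mean $(1+\lambda_0\lambda_1w/S)^{-1/2}$ when $b\sim\mathcal N(0,w)$. This proves the identity in (a).

As a function of $u$, $e^{-2\Gamma}$ is a constant multiple of
$$\frac{A_0^{\lambda_1-\theta_0}A_1^{\lambda_0-\theta_1}}{S+\lambda_0\lambda_1w}.$$
The two exponents are non-negative and sum to at most one, so the numerator is concave. The denominator is positive and affine, so the ratio is quasi-concave. Multiplying $u$ by $\beta$ multiplies the numerator and the denominator by factors in $[1,\beta]$. This proves (b).

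Next, $v^*=e^\Gamma h_0^{a_0}h_1^{a_1}$ and $r_y^*=\ell_y^{s_y}/h_y$ are probability densities. Taking $X_0,X_1$ conditionally independent, they define a Gaussian law in $\mathcal V(u)$. For every $V\in\mathcal V(u)$, (2.3) gives
$$\sum_y(\lambda_yD_y+\theta_yJ_y)=\Gamma+\mathbb E_V\log\frac v{v^*}+\sum_ya_y\,\mathbb E_V\log\frac{r_y}{r_y^*}.$$
The expectations on the right are KL divergences. Hence
$$\Gamma=\min_{V\in\mathcal V(u)}\sum_y(\lambda_yD_y+\theta_yJ_y).\tag{2.5}$$
In particular, $\Gamma$ is non-negative, and it is concave and upper semicontinuous on $\Theta$.

By (b) and lemma A.2(a), we may exchange the supremum and infimum in (2.2). The scaling estimate in (b) then lets us restrict to $u_0+u_1+w>c^2$. Substitute (2.5), and use lemma A.2(b) to move the infimum over $V$ outside as well. Since $\theta_y\leqslant\lambda_{1-y}$,
$$\max_\Theta\sum_y\big[\lambda_yD_y+\theta_y(J_y-\rho_y)\big]=\max_y\big[D_y+(J_{1-y}-\rho_{1-y})_+\big].$$
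This proves (c). □

### 2.3. Bound for a single row

For the next two lemmas, fix $(\lambda,\theta)\in\Theta$ with $\lambda_0,\lambda_1>0$ and $\theta_0+\theta_1>0$. Then $a_y\in(0,1]$, $s_y>0$, and $p=a_0+a_1\in(1,2]$. Write $\Gamma_c=\inf_{u\in U_c}\Gamma(\lambda,\theta;u)$.

The Gaussian kernel is positive definite. Thus on any finite subset of $\mathbb R^d$ there are unit vectors $\Psi(x)$, in some Euclidean space, with
$$\langle\Psi(x),\Psi(x')\rangle=e^{-\|x-x'\|^2}.$$
Call $(\omega_0,\omega_1)$ *$\eta$-settled* if the covariance of $\Psi(x)$ under each $\omega_y$ has operator norm at most $\eta$.

**Lemma 2.3.** *For every $\epsilon>0$ there is $\eta>0$, independent of $d$ and of the numbers of atoms, such that every $c$-separated, $\eta$-settled pair satisfies*
$$\int f_0^{a_0}f_1^{a_1}d\nu\leqslant e^{-\Gamma_c+\epsilon},\qquad\text{where }f_y(z)=\sum_x\omega_y(x)L_y(z|x)^{s_y}.$$

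*Proof.* Suppose not, and take a sequence of counterexamples with $\eta\to0$.

For independent $x\sim\omega_y$ and $x'\sim\omega_{y'}$, conditioning on $x'$ gives
$$\operatorname{Var}\langle\Psi(x),\Psi(x')\rangle\leqslant\eta+\operatorname{Var}\langle\mathbb E\Psi(x),\Psi(x')\rangle\leqslant2\eta.$$
Along a subsequence, therefore, $\|x-x'\|^2$ converges in probability to a constant $\delta_{yy'}\in[0,\infty]$ for each $y,y'$. Separation gives $\delta_{01}\geqslant c^2$.

*The case $\delta_{01}=\infty$.* By Hölder's inequality,
$$\int f_0^{a_0}f_1^{a_1}d\nu\leqslant\Big(\int f_0f_1\,d\nu\Big)^{p-1}\Big(\int f_0\,d\nu\Big)^{1-a_1}\Big(\int f_1\,d\nu\Big)^{1-a_0}.$$
The last two integrals are constants. The first is a constant times
$$\mathbb E\big(\sigma_0^2/s_0+\sigma_1^2/s_1+\|x-x'\|^2\big)^{-1/2},\qquad x\sim\omega_0,\ x'\sim\omega_1.$$
This tends to zero, which is a contradiction.

*The case $\delta_{01}<\infty$.* The triangle inequality gives $\delta_{yy}\leqslant4\delta_{01}$. Draw $n$ independent points from each $\omega_y$. The squared distance between the two centroids converges in probability to
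$$\delta_{01}-(1-1/n)(\delta_{00}+\delta_{11})/2.$$
This is non-negative for every $n$. Hence $u_y=\delta_{yy}/2$ and $w=\delta_{01}-u_0-u_1$ define a point $u\in U_c$.

We next replace each mixture by a sample of size $n$. Let $e_y$ be any mixture of translates of $\varphi_y^{s_y}$ on $\mathbb R$, and let $\hat e_y$ be the average of $n$ translates sampled independently from it. With constants $C$ independent of the mixtures,
$$\|\hat e_y-e_y\|_1\leqslant C,\qquad\mathbb E\|\hat e_y-e_y\|_2^2\leqslant C/n.$$
Interpolation gives $\mathbb E\|\hat e_y-e_y\|_p^p\leqslant Cn^{1-p}$.

Write $F(e_0,e_1)=\int e_0^{a_0}e_1^{a_1}dt$. All these mixtures have bounded $L^p$ norm, and $|\alpha^a-\beta^a|\leqslant|\alpha-\beta|^a$ for $0<a\leqslant1$. Hölder's inequality therefore yields
$$\mathbb E|F(\hat e_0,\hat e_1)-F(e_0,e_1)|\leqslant C\sum_y\mathbb E\|\hat e_y-e_y\|_p^{a_y}\leqslant\tau_n,\tag{2.6}$$
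where $\tau_n\to0$ uniformly over the mixtures.

For fixed $n$, $F(\hat e_0,\hat e_1)$ is a bounded continuous function of the $2n$ locations, and depends only on their differences. Apply (2.6) to $e_y=f_y(g,\cdot)$ for each $g$. Given the sampled atoms, the differences of the locations $\langle g,x\rangle$ are centred Gaussian, with covariance depending continuously on the squared distances between the atoms. So they converge in law to the differences among
$$X_{0,1},\dots,X_{0,n},\quad B+X_{1,1},\dots,B+X_{1,n},$$
where $X_{y,i}\sim\mathcal N(0,u_y)$ and $B\sim\mathcal N(0,w)$ are independent.

Apply (2.6) again, now to $e_y=h_y(B,\cdot)$. By lemma 2.2(a),
$$\limsup\int f_0^{a_0}f_1^{a_1}d\nu\leqslant e^{-\Gamma(\lambda,\theta;u)}+2\tau_n\leqslant e^{-\Gamma_c}+2\tau_n.$$
Letting $n\to\infty$ gives the contradiction. □

### 2.4. Bound in the projected space

**Lemma 2.4.** *For every $\epsilon>0$ there is $C$, independent of $k,d,n_0,n_1$, such that every $c$-separated pair with $n_0$ and $n_1$ atoms satisfies*
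$$\Omega_k(\omega_0,\omega_1)\leqslant C\,n_0^{\theta_0}n_1^{\theta_1}e^{-k(\Gamma_c-\epsilon)}.$$

*Proof.* Write $\Omega=\Omega_k$, and take $\eta$ from lemma 2.3. Draw $Z=(Z_1,\dots,Z_k)$ with density $\min(p_0,p_1)/\Omega$. Given $Z$, independently draw an atom $x_y$ from the posterior distribution of each class. All expectations below refer to this joint law, and $q$ denotes its marginal and conditional densities. By construction,
$$q(x_y,Z)\leqslant\Omega^{-1}\,\omega_y(x_y)\prod_lL_y(Z_l|x_y).\tag{2.7}$$

*Step 1: few rows are unsettled.* Put $W=(\Psi(x_0),\Psi(x_1))$, so $\|W\|^2=2$. We define bits $S_l$ recursively. Let $\mathcal F_l$ be generated by $Z_1,S_1,\dots,Z_l,S_l$, and let $M_l=\mathbb E[W|\mathcal F_l]$.

Call row $l$ *unsettled* if $\operatorname{Cov}(W|\mathcal F_{l-1})$ has operator norm greater than $\eta$. In that case, choose the first unit vector $e$ in a fixed countable dense list for which $\xi=\langle e,W-M_{l-1}\rangle$ has conditional variance greater than $\eta$. Set $S_l=\mathbf 1\{\xi>0\}$. On all other rows set $S_l=0$.

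On an unsettled row, $|\xi|\leqslant\sqrt8$ and $\mathcal F_l$ determines whether $\xi>0$. Therefore
$$\mathbb E\big[\|M_l-M_{l-1}\|^2\,\big|\,\mathcal F_{l-1}\big]\geqslant\big(\mathbb E[\,|\xi|\mid\mathcal F_{l-1}]\big)^2\geqslant\eta^2/8.$$
The expected squared increments of the martingale $M_l$ sum to at most 2. So the expected number $N$ of unsettled rows is at most $16/\eta^2$.

*Step 2: total divergence and information.* Define the non-negative, $\mathcal F_{l-1}$-measurable quantities
$$D_{yl}=\mathbb E\left[\log\frac{q(Z_l|x_y,\mathcal F_{l-1})}{L_y(Z_l|x_y)}\,\middle|\,\mathcal F_{l-1}\right],\qquad I_{yl}=\mathbb E\left[\log\frac{q(x_y|Z_l,\mathcal F_{l-1})}{q(x_y|\mathcal F_{l-1})}\,\middle|\,\mathcal F_{l-1}\right].$$
The chain rule for mutual information gives
$$\sum_l\mathbb EI_{yl}\leqslant\log n_y.\tag{2.8}$$

Because the bits are discrete,
$$q(x_y)\prod_lq(Z_l|x_y,\mathcal F_{l-1})\,q(S_l|x_y,\mathcal F_{l-1},Z_l)\leqslant q(x_y,Z).$$
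Combine this with (2.7) and take expected logarithms. We have $\mathbb E\log(q(x_y)/\omega_y(x_y))\geqslant0$, and the conditional entropies of the bits sum to at most $N\log2$. Hence
$$\sum_l\mathbb ED_{yl}\leqslant\log(1/\Omega)+N\log2.\tag{2.9}$$
By (2.7), $\log L_y(Z_l|x_y)$ is also integrable, so all the terms used next are finite almost surely.

*Step 3: the contribution of one row.* Condition on $\mathcal F_{l-1}$ and suppress it from the notation. Let $\omega_y'$ be the conditional law of $x_y$, and form $f_y$ from $\omega_y'$ as in lemma 2.3. Jensen's inequality, applied given $Z_l$, shows that
$$I_{yl}-s_y\mathbb E\log L_y=-\mathbb E\log\frac{\omega'_y(x_y)L_y(Z_l|x_y)^{s_y}}{q(x_y|Z_l)}\geqslant-\mathbb E\log f_y(Z_l).$$
Also $D_{yl}=I_{yl}+\mathbb E\log q(Z_l)-\mathbb E\log L_y$. Using $\lambda_0+\lambda_1=1$ and $a_ys_y=\lambda_y$, we obtain
$$\begin{aligned}\sum_y(\lambda_yD_{yl}+\theta_yI_{yl})&=\mathbb E\log q(Z_l)+\sum_ya_y\big(I_{yl}-s_y\mathbb E\log L_y\big)\\&\geqslant\mathbb E\log\frac{q(Z_l)}{f_0(Z_l)^{a_0}f_1(Z_l)^{a_1}}\ \geqslant\ -\log\int f_0^{a_0}f_1^{a_1}d\nu.\end{aligned}$$

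The pair $(\omega_0',\omega_1')$ is $c$-separated, since conditioning does not enlarge supports. On a settled row, lemma 2.3 bounds the right side below by $\Gamma_c-\epsilon$. On an unsettled row, the left side is still non-negative. Summing over rows and using (2.8) and (2.9),
$$\log(1/\Omega)+N\log2+\sum_y\theta_y\log n_y\geqslant(k-N)(\Gamma_c-\epsilon).$$
The lemma follows with $C=\exp\big(16\eta^{-2}(\Gamma_c+\log2)\big)$. □

*Proof of theorem 2.1(i).* If some $\lambda_y=0$, then $\Gamma=0$. If both $\lambda_y$ are positive and $\theta=0$, choosing $w=0$ and $A_0=A_1$ large gives $\inf_u\Gamma=0$. These parameters contribute at most zero to (2.2), and the exponent zero is trivially attained.

For any other $(\lambda,\theta)$, apply lemma 1.1 and then lemma 2.4 with separation $c/\sqrt{1+\epsilon}$. By lemma 2.2(b), this change of separation lowers $\Gamma_c$ by at most $\frac12\log(1+\epsilon)$. The term $9^ke^{-\kappa d}$ decays faster than any exponential in $k$, because $d/k\to\infty$. Let $k\to\infty$, then let $\epsilon\to0$, and take the supremum over $\Theta$. □

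### 2.5. The matching example

Fix $u$ with $u_0+u_1+w>c^2$, and integers $n_y\leqslant m_y$ with $\log n_y=O(k)$. Draw $\mathbf b\sim\mathcal N(0,wI_d)$. Given $\mathbf b$, independently draw
$$\mu_{yi}\sim\mathcal N(y\mathbf b,u_yI_d),\qquad i=1,\dots,n_y.$$
Use covariances $\sigma_y^2I_d$, uniform weights and equal priors. Each $\mu_{0i}-\mu_{1j}$ has law $\mathcal N(0,(u_0+u_1+w)I_d)$. By a $\chi^2$ tail bound, the problem is admissible except with probability $n_0n_1e^{-\kappa'd}$, for some $\kappa'>0$.

For any fixed $R$, the vector $R\mathbf x$ is a function of $H\mathbf x$ for some $k\times d$ matrix $H$ with orthonormal rows. Under $H$ the class densities are
$$\bar p_y(t)=\frac1{n_y}\sum_{i=1}^{n_y}\prod_{l=1}^k\varphi_y(t_l-yb_l-x_{yil}),$$
where the $b_l\sim\mathcal N(0,w)$ and $x_{yil}\sim\mathcal N(0,u_y)$ are independent. Their joint law does not depend on $H$. Averaging over the random problem gives, for every distribution of $R$,
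$$\sup_{\mathcal D}\mathbb E_R\operatorname{err}(\mathcal D,R)\geqslant\frac12\,\mathbb E\int\min(\bar p_0,\bar p_1)\,dt-n_0n_1e^{-\kappa'd}.\tag{2.10}$$

*Proof of theorem 2.1(ii).* Fix $V\in\mathcal V(u)$ and $\epsilon>0$, and take $n_y=\min(m_y,\lceil e^{kJ_y}\rceil)$. In this proof $v,r_y,\ell_y$ denote the $k$-fold products of the functions in (2.3). Changing measure,
$$\mathbb E\int\min(\bar p_0,\bar p_1)\,dt\geqslant\mathbb E\min_y\frac{\bar p_y(t)}{v(b,t)}.\tag{2.11}$$
On the right, $(b,t)\sim V_{B,T}^{\otimes k}$ is independent of the vectors $x_{yi}\sim\mathcal N(0,u_yI_k)$.

Let $G_y(b,t)$ be the set of $x\in\mathbb R^k$ for which
$$|\log r_y-kJ_y|\leqslant\epsilon k\qquad\text{and}\qquad\log(vr_y/\ell_y)\leqslant k(D_y+\epsilon).$$
By (2.3) and the law of large numbers, with probability tending to one over $(b,t)$, both sets have conditional $V^{\otimes k}$-probability at least $1/2$. Fix such a pair $(b,t)$.

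Each $x_{yi}$ lies in $G_y$ with probability at least $\gamma_y=\frac12e^{-k(J_y+\epsilon)}$. When it does, $\ell_y/v\geqslant e^{k(J_y-D_y-2\epsilon)}$. By the Paley–Zygmund inequality, a binomial variable with mean $\mu>0$ exceeds $\mu/2$ with probability at least $\min(1,\mu)/8$. It is then at least $\max(1,\mu)/2$. So, with probability at least $\min(1,n_y\gamma_y)/8$,
$$\frac{\bar p_y(t)}{v(b,t)}\geqslant\frac{\max(1,n_y\gamma_y)}{2n_y}\,e^{k(J_y-D_y-2\epsilon)}.$$

These two events are independent given $(b,t)$. Since $\min(1,\mu)\max(1,\mu)=\mu$, the right side of (2.11) is at least
$$\frac{1-o(1)}{256}\,\min_y\Big[e^{-k(D_y+3\epsilon)}\min(1,n_{1-y}\gamma_{1-y})\Big].$$
This in turn is at least
$$\exp\Big(-k\max_y\big[D_y+(J_{1-y}-\rho_{1-y})_+\big]-4\epsilon k-o(k)\Big).$$
The subtracted term in (2.10) is negligible by comparison. Let $\epsilon\to0$ and optimise over $u$ and $V$ using (2.4). □

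### 2.6. Relation to theorem 2.1 in [1]

Take $\sigma_0=\sigma_1=1$. When $\theta_y=1-\lambda_y$ for both classes, (2.1) becomes $\frac12\log(1+\lambda_0\lambda_1(u_0+u_1+w))$. These parameters give the pairwise Chernoff bounds, and $\lambda_y=1/2$ gives (1.1). Conversely, $u=(0,0,c^2)$ gives $\Gamma\leqslant\frac12\log(1+c^2/4)$ for all parameters. Thus
$$\mathcal E(\rho_0,\rho_1)\leqslant\mathcal E(0,0)=\tfrac12\log(1+c^2/4).\tag{2.12}$$
The exponent of [1] is therefore exactly right for mixtures with subexponentially many components.

Every pairwise Chernoff bound is vacuous once either rate reaches $c^2/2$. The next section shows that the true exponent can remain positive however large that rate becomes.

### 2.7. Corollaries to theorem 2.1

When $\lambda_0=\lambda_1=1/2$, the first term of (2.1) is
$$\Delta=\frac12\log\frac{A_0+A_1+w/2}{2\sqrt{A_0A_1}}\geqslant0.$$

**Corollary 2.5 (Threshold).** *In the setting of theorem 2.1, put*
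$$\bar\sigma^2=\max\left\{\sigma_0^2,\ \sigma_1^2,\ \frac{\sigma_0^2+\sigma_1^2+c^2}2\right\},\qquad C_y=\frac12\log\frac{\bar\sigma^2}{\sigma_y^2}.$$
*Then $\mathcal E>0$ if and only if $\rho_y<C_y$ for at least one $y$. If $\rho_y>C_y$ for both $y$, then the worst-case error tends to $1/2$ for every distribution of $R$ that does not depend on $\mathcal D$.*

*Proof.* Suppose $\rho_0<C_0$, and choose $A$ with $\sigma_0^2e^{2\rho_0}<A<\bar\sigma^2$. Take $\lambda_y=1/2$, $\theta_1=0$ and a small $\theta_0>0$. The bracket in (2.2) is
$$\Delta+\theta_0\left[\tfrac12\log(A_0/\sigma_0^2)-\rho_0\right].\tag{2.13}$$
If $A_0\geqslant A$, this is bounded below by a positive constant.

If $A_0<A$, we claim that $A_1+w\geqslant\bar\sigma^2$. This is immediate when $\bar\sigma^2=\sigma_1^2$. Otherwise $2\bar\sigma^2=\sigma_0^2+\sigma_1^2+c^2$, and for small $\theta_0$,
$$A_1+w\geqslant\sigma_1^2+c^2-u_0\geqslant2\bar\sigma^2-\sigma_0^2-(1+2\theta_0)(A-\sigma_0^2)\geqslant\bar\sigma^2.$$
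Hence either $A_1\geqslant(\bar\sigma^2+A)/2$, or $A_1\leqslant\bar\sigma^2$ and $w\geqslant(\bar\sigma^2-A)/2$. In both cases $\Delta$ exceeds a positive constant independent of $\theta_0$. So (2.13) is uniformly positive for small enough $\theta_0$, and $\mathcal E>0$. The case $\rho_1<C_1$ is symmetric.

Next suppose $\rho_y\geqslant C_y$ for both $y$. In (2.4) take $w=0$ and $u_y=\bar\sigma^2-\sigma_y^2$. Both $P_y$ then give $T$ the same law, so they can be coupled into a law $V$ with $D_y=0$ and $J_y=C_y$. Thus $\mathcal E=0$.

Finally suppose both inequalities are strict. We use the output approximation argument of [14]. Increase $\bar\sigma^2$ slightly, keeping $C_y+2\epsilon<\rho_y$ for some $\epsilon>0$. Use the example of section 2.5 with $w=0$, $u_y=\bar\sigma^2-\sigma_y^2$ and $n_y=\lceil e^{k(C_y+2\epsilon)}\rceil$.

Let $\bar q$ be the density of $\mathcal N(0,\bar\sigma^2I_k)$. For fixed $t$, $\bar p_y/\bar q$ is an average of $n_y$ independent copies of $\ell_y/\bar q$, each with mean one. Truncate these at $e^{k(C_y+\epsilon)}$ and bound the variance of the truncated average. This gives
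$$\mathbb E\int|\bar p_y-\bar q|\,dt\leqslant2P_y^{\otimes k}\big[\ell_y/\bar q>e^{k(C_y+\epsilon)}\big]+e^{-\epsilon k/2}.$$
The right side tends to zero by the law of large numbers. Hence the right side of (2.10) tends to $1/2$. □

For $\sigma_0=\sigma_1=1$, the threshold is therefore
$$k=\frac{2\log\min(m_0,m_1)}{\log(1+c^2/2)}.$$
If only the number $M=m_0m_1$ of important distances is specified, the worst case is $m_0=m_1$. The threshold is then $\log M/\log(1+c^2/2)$.

**Corollary 2.6 (One class suffices).** *In the setting of theorem 2.1(i), fix the components of class 0. There is a randomised classifier of $(R,R\mathbf x)$, depending only on these components and the fixed parameters, whose error is at most $\exp(-k\,\mathcal E(\rho_0,\infty)+o(k))$ on each of them and on every Gaussian admissible for class 1. Errors are averaged over $R$.*

*Proof.* Apply lemma A.3 to the two families of laws of $(R,R\mathbf x)$. Members of their convex hulls form an admissible problem with $m_1=\infty$. Their overlap is twice the average Bayes error at equal priors, which theorem 2.1(i) bounds. □

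The same guarantee holds for any mixture of admissible class 1 components, including continuous and heavy-tailed mixtures.

**Corollary 2.7 (Weak separation).** *Let $\sigma_0=\sigma_1=1$ and $\rho_y=\alpha_yc^2/2$, where $0\leqslant\alpha_0\leqslant\alpha_1\leqslant\infty$ are fixed and $\alpha_0$ is finite. As $c\to0$:*

*(a) if $\alpha_0+\alpha_1<1$, then $\mathcal E$ is of exact order $c^2$;*

*(b) if $\alpha_0+\alpha_1>1$, then $\mathcal E=\dfrac{c^4}{16}\big[(1-2\alpha_0)_+^2+o(1)\big]$.*

*Proof.* (a) Take $\lambda_y=1/2$ and $\theta_0=\theta_1=\theta\leqslant1/4$. With $G=\sqrt{A_0A_1}\geqslant1$,
$$\Delta\geqslant\tfrac12\log\big(1+w/(4G)\big)\geqslant\theta\log\big(1+w/(2G)\big).$$
Therefore
$$\Gamma\geqslant\theta\log(G+w/2)\geqslant\frac\theta2\log(A_0A_1+w)\geqslant\frac\theta2\log\left(1+\frac{c^2}{1+2\theta}\right).$$
Choosing $\theta>0$ with $(1+2\theta)(\alpha_0+\alpha_1)<1$ gives a lower bound on $\mathcal E$ of order $c^2$. The upper bound is (2.12).

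(b) If $\alpha_0\geqslant1/2$, then $\mathcal E=0$ by corollary 2.5. Assume $\alpha_0<1/2$.

For the upper bound, choose $\alpha\in(0,\alpha_0)$ with $1-\alpha<\alpha_1$, or take $\alpha=0$ if $\alpha_0=0$. In (2.4) use $u=(\alpha c^2,(1-\alpha)c^2,0)$. Let $T\sim\mathcal N(0,1+c^2/2)$, and draw $X_y$ given $T$ as under $P_y$. The Gaussian formula for KL gives
$$J_y=\frac{u_y}2\big(1+O(c^2)\big)\leqslant\rho_y,\qquad D_y=\frac{c^4}{16}(1-2\alpha)^2+O(c^6).$$
Now let $\alpha\to\alpha_0$.

For the lower bound, use (2.13) with $\theta_0=(1-2\alpha_0)c^2/2$, and put $x=\min(u_0/c^2,1/2)$. Uniformly over $U_c$,
$$\Delta\geqslant\frac{c^4}{16}(1-2x)^2-O(c^5).$$
This is trivial if $x=1/2$. If $x<1/2$ and $w\geqslant c^3$, then $\Delta$ is at least a constant times $c^3$. In the remaining case $A_1/A_0\geqslant1+(1-2x)c^2-O(c^3)$. The claim then follows because $\frac12\log\frac{1+r}{2\sqrt r}$ increases for $r\geqslant1$ and equals $(r-1)^2/16+O(|r-1|^3)$.

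Consequently (2.13) is at least
$$\frac{c^4}{16}\big[(1-2x)^2+4(1-2\alpha_0)(x-\alpha_0)\big]-O(c^5)=\frac{c^4}{16}\big[(1-2\alpha_0)^2+4(x-\alpha_0)^2\big]-O(c^5),$$
which gives the matching lower bound. □

## 3. Discussion and future work

For Gaussian mixture classes, a guarantee in terms of the number $M$ of important distances does exist, as anticipated in [1], and corollary 2.5 gives its best threshold. That number can, however, overstate the difficulty of the problem without limit.

Corollary 2.7 shows what the number does measure when separation is weak. The boundary $\alpha_0+\alpha_1=1$ is $k=2\log M/c^2$. Above this dimension the exponent has the same order as for two Gaussians. Below it, both classes can be made to resemble single Gaussians with a common centre. If one mixture is small enough, the variances of these Gaussians must still differ, and this leaves an exponent of order $c^4$.

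Our results have three limitations. They are asymptotic in $k$ with $d/k\to\infty$, and the compactness argument in lemma 2.3 gives no explicit rate for the $o(k)$ term. The upper bounds assume known parameters, so they do not address estimation error or computational cost. The lower bound covers only linear projections. It would be useful to find a non-asymptotic form of theorem 2.1, an efficient classifier attaining corollary 2.6, and the exponent when $k$ is proportional to $d$.

## Appendix

**Lemma A.1 (Projected covariance).** *Let $\Sigma$ be positive definite with $\operatorname{Tr}\Sigma=\sigma^2d$ and $\lambda_{\max}(\Sigma)\leqslant\Lambda$. For Gaussian $R$ and $\epsilon\in(0,1)$,*
$$\Pr\big[\|R\Sigma R^T-\sigma^2I_k\|>\epsilon\sigma^2\big]\leqslant2\cdot9^ke^{-\kappa d},$$
*where $\kappa>0$ depends only on $\epsilon,\sigma,\Lambda$.*

*Proof.* This is the standard net argument [16]. For a unit vector $e$, the variable $e^TR\Sigma R^Te$ has the law of $d^{-1}\sum_i\lambda_i(\Sigma)g_i^2$ with independent standard normal $g_i$. By Bernstein's inequality, it deviates from $\sigma^2$ by more than $\epsilon\sigma^2/2$ with probability at most $2e^{-\kappa d}$. The unit sphere of $\mathbb R^k$ has a $1/4$-net of at most $9^k$ points. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on that net. □

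**Lemma A.2 (Minimax theorems).** *Let $X$ be a compact convex subset of a Euclidean space, $Y$ a convex set, and $f:X\times Y\to\mathbb R$ concave and upper semicontinuous in its first argument. Then $\sup_X\inf_Yf=\inf_Y\sup_Xf$ in either of the following cases:*

*(a) (Sion [17]) $Y$ lies in a Euclidean space, and $f$ is continuous and quasi-convex in its second argument;*

*(b) (Fan [18]) $f$ is convex in its second argument.*

**Lemma A.3 (Le Cam; see Kraft [19]).** *Let $\mathcal P_0,\mathcal P_1$ be families of probability densities with respect to a common $\sigma$-finite measure. There is a test $\psi$, with values in $[0,1]$, such that*
$$\sup_{p\in\mathcal P_0}\int\psi\,p+\sup_{q\in\mathcal P_1}\int(1-\psi)\,q=\sup_{p\in\operatorname{conv}\mathcal P_0,\ q\in\operatorname{conv}\mathcal P_1}\int\min(p,q).$$
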